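# Precision or Plausible Returns—a Minimax Frontier for Discount Curve Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimated discount curves are used both to price cash flows and to compute bond returns. We show that the two uses conflict, and we quantify the conflict. We observe $M$ bonds with evenly spread cash flows over $K$ periods, with independent Gaussian pricing errors. The true curves lie in a second-order Sobolev ball and carry no risk premium. Discount factors up to the last trading date are known, and the rest of the curve is estimated in real time by an arbitrary rule with positive, bounded output. The best worst-case root-mean-squared error is of order $M^{-2/5}$. If the estimated prices must offer a bounded Sharpe ratio to investors who see the quotes and know the model, it is of order $\min\{1,(K^2/M)^{1/3}\}$. Uniformly consistent estimation is then possible if and only if $K=o(\sqrt M)$. The rate is attained by keeping a few factors of the kernel ridge estimate and adding an independent random walk. We determine the frontier for all Sharpe ratio bounds $S\ge1$ up to a factor $\log^2(2S)$.

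**Keywords:** discount curve, kernel ridge regression, good deals, Hansen–Jagannathan bound, minimax estimation

**JEL classification:** C14, C58, E43, G12

## 1 Introduction

Much of what is known about bond returns is computed from prices at which nobody has traded. Zero-coupon prices are estimated each day from noisy quotes of coupon bonds, and the resulting panel is then treated as a market. Such a panel should meet two requirements. Its prices should be close to the true ones, and its returns should not display investment opportunities that the true market lacks.

Filipović, Pelger, and Ye (2023), henceforth FPY, address both requirements with one device. They show that arbitrage-free discount curves are twice weakly differentiable, under conditions on the short rate. They then estimate the curve by a kernel ridge regression (KR) that penalizes roughness. They motivate the penalty as a limit on extreme trading payoffs, and argue that the precision of KR benefits the analysis of investment strategies. This raises a basic question. Can an estimator be as precise as possible without creating trading profits?

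We show that it cannot, and we determine how much precision must be given up. Our setting is a dynamic version of theirs. There are $M$ bonds with evenly spread cash flows, $K$ trading periods, and independent Gaussian pricing errors. We estimate the curve at maturities beyond the last trading date and treat the short end as known. The true prices are martingales in a second-order Sobolev ball, so any Sharpe ratio in the estimated prices is spurious. Investors see the quotes and the estimates, and know the model. Among all real-time rules with positive, bounded output whose Sharpe ratio never exceeds $S\ge 1$, the best worst-case error is of order

$$
M^{-2/5}+\frac1S\min\Big\{1,\Big(\frac{K^2}{M}\Big)^{1/3}\Big\},
$$

up to a factor $\log^2(2S)$. For fixed $S$ and $K$, the classical rate $M^{-2/5}$ of Stone (1982) slows to $M^{-1/3}$. The lower bound covers nonlinear and randomized rules that use the entire history of quotes.

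The closest literature studies the consistency problem of Björk and Christensen (1999) and Filipović (1999), which asks whether a family of curves can support arbitrage-free dynamics. Krühner and Xu (2023) show, for futures curves, that compatibility with every volatility forces an affine family. Celary, Krühner, and Eksi (2025) construct consistent kernels. Celary, Eksi-Altay, Filipović, and Krühner (2026) classify the kernels whose KR spaces are invariant under the no-arbitrage drift. The kernels of FPY are not among them, and the authors ask whether a weaker, discrete-time consistency can be combined with a smoothness penalty. Degano, Ferrando, and González (2020) characterize price transformations that locally preserve absence of arbitrage. These results are qualitative and do not involve estimation error. We give a discrete-time combination of consistency and smoothness for fixed calendar maturities. To our knowledge, we also give the first minimax rate for curve estimation under a bound on the Sharpe ratio of the output.

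We build on several known ideas. Transitory price errors produce reversals and contrarian profits (Roll, 1984; Lo and MacKinlay, 1990). Measurement error is a familiar concern in bond return regressions (Cochrane and Piazzesi, 2005), and Duffee (2010) finds implausible Sharpe ratios in flexible term structure models. We measure good deals as in Hansen and Jagannathan (1991) and Cochrane and Saá-Requejo (2000). That added noise can remove arbitrage appears in Cheridito (2001) and Rásonyi and Sayit (2018). Our lower bound uses a pathwise trading inequality, in the spirit of Acciaio et al. (2013). It also exploits the correlation between an accurate estimate and the noise in its input, as do the tracing arguments of Dwork et al. (2015). The exponent $1/3$ is the one that arises in locally private density estimation with two derivatives (Duchi, Jordan, and Wainwright, 2018).

Section 2 states the problem and the results. Section 3 discusses their economic meaning, and Section 4 concludes. All proofs are in the appendix.

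## 2 Estimating a Panel of Discount Curves

### 2.1 Estimation Problem

Trading takes place at dates $t=0,\dots,K$. We express prices in units of the zero-coupon bond that matures at date $K$. Later calendar maturities are indexed by $x\in[0,1]$, with $x=0$ corresponding to date $K$. The true price at date $t$ of the bond with maturity $x$ is $g_t(x)$. Thus $g_t(0)=1$, and $g_K$ is the ordinary discount curve on the last date. Discount factors up to date $K$ are known, and we remove the corresponding cash flows from all bonds.

We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $|\cdot|$ for Euclidean norms. Let $\mathcal H$ be the space of twice weakly differentiable functions $h$ on $[0,1]$ with $h(0)=0$ and $h''\in L^2$. We equip it with any Hilbert norm $\|\cdot\|_{\mathcal H}$ equivalent to the second-order Sobolev norm. The spaces of FPY that penalize the second derivative take this form when restricted to a bounded interval. For fixed $L>0$ and $a\in(0,1)$, let

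$$
\mathcal G=\{g:\ \|g-1\|_{\mathcal H}\le L,\ \ a\le g\le 2-a\}.
$$

A *model* is a $\mathcal G$-valued process $(g_t)$. It is a *martingale model* if every $g_t(x)$ is a martingale in the filtration generated by the curves.

There are $M$ bonds with cash flow matrix $C$ on dates $0<x_1<\dots<x_N\le1$. We write $Cf$ for the vector with entries $\sum_jC_{ij}f(x_j)$, and set $|f|_M=|Cf|/\sqrt M$. The quotes are

$$
P_t=Cg_t+\epsilon_t, \tag{1}
$$

where the $\epsilon_t\sim\mathcal N(0,\sigma^2I_M)$, with $\sigma>0$, are independent of each other and of the true curves. The following condition says that cash flows are spread evenly.

**Assumption 1.** *There is a constant $\kappa$ such that, for all $f\in\mathcal H$,*

$$
\|f\|\le\kappa\big(|f|_M+\|f\|_{\mathcal H}/M\big),\qquad |f|_M\le\kappa\big(\|f\|+\|f\|_{\mathcal H}/M\big).
$$

It holds, with $\kappa$ independent of $M$, for zero-coupon bonds with equally spaced maturities and for the corresponding ladders of coupon bonds (Appendix A.1). Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $\|\cdot\|_{\mathcal H},L,a,\sigma,\kappa$ unless stated otherwise.

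A *rule* publishes at each date a continuous curve $\hat g_t$ with $\hat g_t(0)=1$ and $0<\hat g_t<2$. This curve may be any measurable function of the quotes up to date $t$ and of independent random inputs drawn up to date $t$. The error of the rule in a given model is

$$
\mathrm{RMSE}=\max_{0\le t\le K}\big(\mathbb E\|\hat g_t-g_t\|^2\big)^{1/2}.
$$

Investors observe the quotes and the published curves. Their strategies may depend on the law of the model. Let $\mathcal Q$ be the set of measures $\mathbb Q\sim\mathbb P$ under which every $\hat g_t(x)$ is a martingale in their filtration. The *Sharpe ratio of the published market* is

$$
\mathrm{SR}=\inf_{\mathbb Q\in\mathcal Q}\ \operatorname{sd}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big),\qquad\inf\emptyset=\infty. \tag{2}
$$

This is the Hansen–Jagannathan bound with positivity. If $G$ is the square-integrable terminal gain of a zero-cost strategy at the published prices, then every square-integrable payoff $G'\le G$ satisfies $\mathbb E G'\le \mathrm{SR}\cdot\operatorname{sd}(G')$. The ratio is unconditional and refers to the whole horizon. If it is finite, the published market has no arbitrage.

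We study the minimax error

$$
\mathcal R(S)=\inf\big\{\sup\mathrm{RMSE}\ :\ \text{rules with }\sup\mathrm{SR}\le S\big\},
$$

where both suprema run over martingale models. Without the constraint, we write $\mathcal R(\infty)$.

### 2.2 General Solution

Define

$$
\rho=\min\big\{1,(K^2/M)^{1/3}\big\}.
$$

**Theorem 1 (Frontier between precision and Sharpe ratio).** *In the setting of Section 2.1 and under Assumption 1, there is $M_0$ such that for all $M\ge M_0$, $K\ge1$ and $S\ge1$,*

$$
M^{-2/5}+\frac{\rho}{S\log^2(2S)}\ \lesssim\ \mathcal R(S)\ \lesssim\ M^{-2/5}+\frac\rho S .
$$

*Moreover, $\mathcal R(\infty)\asymp M^{-2/5}$.*

**Corollary 1.** *Under the same assumptions, the following hold.*

*(i) For fixed $S\ge1$ we have $\mathcal R(S)\asymp\rho$, with constants that also depend on $S$. Hence $\mathcal R(S)\to0$ as $M\to\infty$ if and only if $K=o(\sqrt M)$.*

*(ii) Fix $B>0$. For large $M$, every rule with $\sup\mathrm{RMSE}\le BM^{-2/5}$ satisfies*

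$$
\sup\mathrm{SR}\ \gtrsim\ \frac{\min\{M^{2/5},\,K^{2/3}M^{1/15}\}}{B\log^2M}.
$$

*Some rule with $\sup\mathrm{RMSE}\lesssim M^{-2/5}$ has $\sup\mathrm{SR}\le\min\{M^{2/5},K^{2/3}M^{1/15}\}$.*

A heuristic calculation explains the rate. Suppose we publish $d$ factors of the curve, at a squared bias of $d^{-4}$. Each factor carries an error of variance $1/M$ that reverses on the next date. This offers $Kd$ favorable bets. If each factor return has variance $u$, their combined squared Sharpe ratio is about $Kd/(Mu)$. The true market may be calm, so the rule itself must supply a variance $u\approx Kd/M$. Over $K$ dates and $d$ factors, this accumulates to a squared error of $K^2d^2/M$. Balancing the two terms gives $d\approx(M/K^2)^{1/6}$ and an error of order $\rho$.

The next two theorems show that this construction works and that no other construction achieves a better rate for fixed $S$.

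### 2.3 An Optimal Rule

For $y\in\mathbb R^M$, let

$$
\mathcal Ay=\arg\min_{h\in\mathcal H}\ \Big\{\frac1M|y-Ch|^2+\lambda\|h\|_{\mathcal H}^2\Big\}.
$$

The equally weighted KR estimate is $1+\mathcal A(P_t-C1)$. We take $\lambda=M^{-4/5}$. Let $V_d$ be the span of the first $d$ eigenfunctions of the reproducing kernel of $\mathcal H$, and let $\Pi_d$ be the $L^2$-projection onto $V_d$. These eigenfunctions correspond to the slope, curvature and higher-order shapes described by FPY.

Given $d$ and $u>0$, let $D_t=\zeta_1+\dots+\zeta_t$, with $D_0=0$, where the $\zeta_t$ are independent $\mathcal N(0,uI)$ vectors in $(V_d,\|\cdot\|)$. The candidate curve is

$$
\tilde g_t=1+\Pi_d\mathcal A(P_t-C1)+D_t. \tag{3}
$$

A safeguard keeps prices in range. Let $r=c_0/\sqrt d$, with $c_0$ so small that $f\in V_d$ and $\|f\|\le4r$ imply $\|f\|_\infty\le a/2$. Let $\nu$ be the first date with $\|D_t\|>r$. Starting from $\hat g_{-1}=1$, the rule $\mathrm{KR}(d,u)$ publishes

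$$
\hat g_t=\begin{cases}\tilde g_t,&\text{if }t\le\nu\text{ and }0<\tilde g_t<2,\\ \hat g_{t-1},&\text{otherwise.}\end{cases}
$$

With $\eta=4\kappa^2\sigma^2/M$, we define two versions.

- The *cautious rule* uses $d_1=\lfloor(M/K^2)^{1/6}\rfloor$ and $u_1=8Kd_1\eta$. If $d_1$ is below a constant $d_0$ fixed in the proof, it publishes the constant curve $1$ instead.
- The *precise rule* uses $d_2=\lfloor M^{1/5}\rfloor$ and $u_2=1/(Kd_2^5)$.

**Theorem 2 (Kernel ridge with a random walk).** *Let Assumption 1 hold, and let $M\ge M_0$, $K\ge1$, $S\ge1$. At date $0$, select the cautious rule with probability $2/(1+S^2)$ and the precise rule otherwise.*

*(i) In every model, $\mathrm{RMSE}\lesssim M^{-2/5}+\rho/S$ and the published market has no arbitrage.*

*(ii) If the true curves have an equivalent martingale measure with square-integrable density $Z_0$, then $1+\mathrm{SR}^2\le(1+S^2)\,\mathbb EZ_0^2$. In particular, $\mathrm{SR}\le S$ in every martingale model.*

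*Both statements remain true if investors also observe the true curves and the random inputs of the rule.*

For $S=1$ there is no lottery, and the cautious rule alone attains the optimal rate. For large $S$, the lottery serves to show that the factor $1/S$ in Theorem 1 has the right power.

### 2.4 Precision Creates Good Deals

**Theorem 3 (Spurious good deals).** *Let Assumption 1 hold, and let $M\ge M_0$, $K\ge1$, $1\le S\le M$. There is a constant $c>0$ with the following property. Suppose a rule satisfies*

$$
\big(\mathbb E\|\hat g_K-g_K\|^2\big)^{1/2}\le\frac{c\,\rho}{S\log^2(2S)}
$$

*in every martingale model. Then there are a martingale model and a zero-cost strategy, using only quotes and published curves, whose gain $G$ at the published prices satisfies*

$$
\mathbb E\big[(1-G)_+^2\big]<\frac1{1+S^2}. \tag{4}
$$

*The payoff $\min\{G,1\}$ then has a Sharpe ratio above $S$, and $\mathrm{SR}>S$. The model is driven by one fair coin per date, and all its true curves are strictly decreasing.*

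Only precision on the last date is assumed. The strategy has two legs. The first bets against the current pricing errors, and profits if the published curve follows the quotes. The second bets that the published curve returns to the quotes, and profits if it does not follow them. A rule can defeat both legs only by missing the true curve at the end.

### 2.5 A Special Case: Unmodified Kernel Ridge

For the KR estimate itself, without any range restriction, the effect can be computed directly.

**Proposition 1.** *Let the true curve in (1) be deterministic and constant over time, and let $C\neq0$. For every $\lambda>0$, the KR estimates admit a zero-cost strategy with Sharpe ratio $\sqrt{K\operatorname{rank}(C)/3}$.*

This ratio does not depend on $\lambda$. Smoothing shrinks the expected profit and the risk of each bet by the same factor.

## 3 Economic Importance

Precision alone does not make a panel suitable for the study of trading strategies. In our setting, every rule with the best worst-case rate for prices produces diverging Sharpe ratios in some markets that have no risk premium. A panel designed for valuation and a panel designed for returns should therefore be built differently. Our precise rule keeps about $M^{1/5}$ factors, and our cautious rule about $(M/K^2)^{1/6}$.

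More frequent publication makes the conflict worse. Each date brings fresh pricing errors and therefore fresh bets. Once $K$ is of order $\sqrt M$, no rule with a bounded Sharpe ratio is uniformly consistent, although all past quotes are available to it.

These are worst-case statements about frictionless trading at published prices. They do not show that any particular empirical premium is spurious. The lower bound uses the mean-squared loss and lets investors see the raw quotes. We make no claim about weaker losses, or about investors who see only the published panel.

## 4 Conclusion

For smooth curves observed through evenly spread bonds with independent Gaussian errors, a fixed bound $S\ge1$ on spurious Sharpe ratios changes the optimal error from $M^{-2/5}$ to $\min\{1,(K^2/M)^{1/3}\}$. A simple modification of kernel ridge regression attains this rate and publishes a positive, arbitrage-free panel for maturities beyond the trading horizon.

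Three questions remain open. We do not know whether the logarithm in Theorem 1 is needed for large $S$. We have not treated serially dependent pricing errors. We have also not treated the estimation of maturities that expire during the sample.

## A Theory

We write $\|\cdot\|_{L^p}$ for norms of random variables. The letter $c$ denotes a positive constant that may change from line to line.

### A.1 Preliminaries

*Examples for Assumption 1.* Let $x_i=i/M$ and $C=I$. The step function equal to $f(x_i)$ on $(x_{i-1},x_i]$ has norm $|f|_M$ and lies within $\|f'\|/M$ of $f$. This gives both inequalities.

Now let bond $i$ pay $1$ at $x_i$ and a coupon of at most $\bar c$ at $x_{i-m},x_{i-2m},\dots$, where $m\ge M/q$ for a fixed integer $q$. Then $C-I$ has operator norm at most $q\bar c$, and $(C-I)^q=0$. Hence $C$ and $C^{-1}$ are bounded uniformly in $M$, and Assumption 1 holds again.

*Eigenfunctions.* The $L^2$-orthonormal eigenfunctions $e_j$ of the kernel form an orthogonal basis of $\mathcal H$, and $\|e_j\|_{\mathcal H}\asymp j^2$. This follows from the min-max principle. Indeed, $\|f\|\lesssim j^{-2}\|f\|_{\mathcal H}$ for functions that vanish at $j$ equally spaced points, and the reverse inequality holds on the span of $j$ disjoint rescaled bumps.

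We also use the Gagliardo–Nirenberg inequality $\|f\|_\infty\lesssim\|f\|^{3/4}\|f\|_{\mathcal H}^{1/4}$. For $h\in\mathcal H$ and $f\in V_d$, we obtain

$$
\|\Pi_dh\|_{\mathcal H}\le\|h\|_{\mathcal H},\quad \|h-\Pi_dh\|\lesssim d^{-2}\|h\|_{\mathcal H},\quad \|f\|_{\mathcal H}\lesssim d^2\|f\|,\quad \|f\|_\infty\lesssim\sqrt d\,\|f\|. \tag{5}
$$

By Assumption 1 and (5), for $M\ge M_0$,

$$
|f|_M\asymp\|f\|\qquad\text{for all }f\in V_d,\ d\le M^{1/5}. \tag{6}
$$

*Kernel ridge.* The first-order condition gives

$$
|\mathcal Ay|_M^2+\lambda\|\mathcal Ay\|_{\mathcal H}^2=M^{-1}\langle y,C\mathcal Ay\rangle\le|y|\,|\mathcal Ay|_M/\sqrt M .
$$

Hence both $|\mathcal Ay|_M$ and $\sqrt\lambda\|\mathcal Ay\|_{\mathcal H}$ are at most $|y|/\sqrt M$. For $\|h\|_{\mathcal H}\le L$, comparing the objective at $\mathcal ACh$ and at $h$ gives $|\mathcal ACh-h|_M^2+\lambda\|\mathcal ACh\|_{\mathcal H}^2\le\lambda L^2$. With $\lambda=M^{-4/5}$, Assumption 1 now implies

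$$
\|\mathcal Ay\|\le2\kappa|y|/\sqrt M,\qquad\|\mathcal ACh\|_{\mathcal H}\le L,\qquad\|\mathcal ACh-h\|\lesssim M^{-2/5}. \tag{7}
$$

### A.2 Proof of Theorem 2

Consider $\mathrm{KR}(d,u)$ with $d_0\le d\le M^{1/5}$ and $Kdu\lesssim d^{-4}$. Both parameter choices satisfy these conditions, unless $d_1<d_0$. Decompose (3) as

$$
\tilde g_t=m_t+\xi_t+D_t,\qquad m_t=1+\Pi_d\mathcal AC(g_t-1),\qquad\xi_t=\Pi_d\mathcal A\epsilon_t .
$$

By (7), the $\xi_t$ are independent centered Gaussian vectors in $V_d$ with covariance at most $\eta I$. By (5) and (7), $\|m_t-g_t\|\lesssim d^{-2}$ and $\|m_t-g_t\|_{\mathcal H}\le2L$. Thus $\|m_t-g_t\|_\infty\lesssim d^{-3/2}$, which is below $a/2$ if $d_0$ is large. Therefore

$$
\|\xi_t+D_t\|\le4r\quad\Longrightarrow\quad0<\tilde g_t<2. \tag{8}
$$

*Step 1: Error.* We have $\mathbb E\|\tilde g_t-g_t\|^2\lesssim d^{-4}+d\eta+Kdu\lesssim d^{-4}$. By (8) and the inequalities of Doob and Markov for fourth moments,

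$$
\mathbb P(\hat g_t\ne\tilde g_t)\le\mathbb P(\nu\le K)+\mathbb P(\|\xi_t\|>r)\le\frac{3(Kdu)^2+3(d\eta)^2}{r^4}\lesssim d^{-6}.
$$

Published and true curves are bounded, so $\mathrm{RMSE}\lesssim d^{-2}$. The precise rule thus has error $\lesssim M^{-2/5}$, and the cautious rule has error $\lesssim\rho$. The latter also holds if $d_1<d_0$, because then $\rho\asymp1$. Averaging over the lottery gives the bound in (i).

*Step 2: No arbitrage.* We use the filtration generated by the true curves, the pricing errors, the $\zeta_t$ and the lottery. If $\nu<t$, the published increment at date $t$ is zero. If $\nu\ge t$, the candidate has a strictly positive conditional density on $1+V_d$, and it is accepted throughout a neighborhood of $\hat g_{t-1}$. Every position with a nonzero exposure to $V_d$ therefore loses with positive conditional probability. There is no arbitrage.

By Dalang, Morton, and Willinger (1990), an arbitrage-free market with finitely many assets and dates has an equivalent martingale measure with bounded density. We apply this to the coordinates of $\hat g_t-1$ in $V_{d_2}$, and denote the resulting measure by $\mathbb Q'$.

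*Step 3: A martingale measure for the cautious rule.* Let $d=d_1\ge d_0$ and $u=8Kd\eta$. Define $\mathbb Q^\circ$ by the density

$$
Z^\circ=\prod_{t=1}^K\exp\Big(\frac{\langle\xi_{t-1},\zeta_t\rangle}{u}-\frac{\|\xi_{t-1}\|^2}{2u}\Big).
$$

Under $\mathbb Q^\circ$, the variables $\epsilon_t$ and $\zeta_t'=\zeta_t-\xi_{t-1}$ are independent, with laws $\mathcal N(0,\sigma^2I)$ and $\mathcal N(0,uI)$. Moreover,

$$
\mathbb E(Z^\circ)^2=\mathbb E\exp\Big(\sum_{t=1}^K\frac{\|\xi_{t-1}\|^2}{u}\Big)\le\Big(1-\frac1{4Kd}\Big)^{-Kd/2}\le\frac2{\sqrt3}.
$$

Let $\Omega^\circ$ be the event that all $\|\xi_t\|$ and all $\|\zeta_t'\|$ are at most $r$. Its complement has $\mathbb Q^\circ$-probability at most $((K+1)d\eta+Kdu)/r^2\lesssim d^{-3}$. This is below $1/10$ if $d_0$ is large. The density $Z_1=Z^\circ1_{\Omega^\circ}/\mathbb Q^\circ(\Omega^\circ)$ then satisfies $\mathbb EZ_1^2\le3/2$.

By conditioning, we may take $Z_0$ to be a function of the true curves. It is then independent of $Z_1$. Under the density $Z_0Z_1$, the process $m_t$ is a martingale. Since $\Omega^\circ$ is a product of symmetric events, the $\epsilon_t$ and $\zeta_t'$ remain symmetric, mutually independent, and independent of the true curves. Hence

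$$
\tilde g_t=m_t+\sum_{j=0}^t\xi_j+\sum_{j=1}^t\zeta_j'
$$

is a martingale. On $\Omega^\circ$ and for $t\le\nu$, we have $\|D_t\|\le3r$ and $\|\xi_t\|\le r$. By (8), $\hat g_t=\tilde g_{t\wedge\nu}$, which is also a martingale. If $d_1<d_0$, we simply take $Z_1=1$.

*Step 4: The lottery.* Let $\pi=2/(1+S^2)$ and $Z=Z_0Z_11_{\{\text{cautious}\}}/\pi$. This density defines a martingale measure for the published curves, and

$$
\mathbb EZ^2\le\tfrac34(1+S^2)\,\mathbb EZ_0^2.
$$

Mixing with a sufficiently small amount of $\mathbb Q'$ gives an equivalent martingale measure whose density has second moment at most $(1+S^2)\mathbb EZ_0^2$. The martingale property passes to the smaller filtration of quotes and published curves. This proves (ii). □

### A.3 A Trading Lemma

The lower bound rests on the following finite-dimensional result. In this subsection all constants are absolute.

**Lemma 1.** *There is a constant $A\ge4$ with the following property. Let $K\ge1$, $\ell\ge1$, $d\ge A\ell$ and $n=Kd$. For vectors $v=(v_0,\dots,v_K)$ in $\mathbb R^d$, define $\vartheta_{-1}=0$ and*

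$$
\vartheta_t=\vartheta_{t-1}+s_tv_t\,1_{\{|v_t|\le2,\ |\vartheta_{t-1}|\le4\}},\qquad y_t=\vartheta_t+\xi_t,\qquad t=0,\dots,K. \tag{9}
$$

*Here the fair signs $s_t$ and the errors $\xi_t\sim\mathcal N(0,\ell n^{-2}I_d)$ are independent. Let $X_t=X_t(y_0,\dots,y_t,\omega)\in\mathbb R^d$, where $\omega$ is an independent random element and the measurable functions $X_t(\cdot)$ are bounded in norm by $d^3$.*

*If $\mathbb E|X_K-\vartheta_K|^2\le\beta^2$ for every $v$, then for some $v$ there are square-integrable positions $H_t$, adapted to $(y,X)$, such that*

$$
\Big\|\Big(1-\sum_{t=1}^K\langle H_{t-1},X_t-X_{t-1}\rangle\Big)_+\Big\|_{L^2}\lesssim\beta+e^{-c\ell}.
$$

*Proof.* Draw the $v_t$ independently from $\mathcal N(0,I_d/n)$. We prove the bound on average over $v$.

We first work in an *ideal market*, without truncation and with the errors $\xi_t$ known to the investor. Set

$$
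\theta_t=\sum_{j\le t}s_jv_j,\qquad Y_t=\theta_t+\xi_t,\qquad X_t^\circ=X_t(Y_0,\dots,Y_t,\omega),\qquad F_t=X_t^\circ-Y_t .
$$

Then $\theta$ is a Gaussian random walk. We call $(Y,\omega)$ the *data*. We write $\Delta$ for the difference operator in $t$, with $\theta_{-1}=Y_{-1}=\xi_{-1}=0$. For an array without a time index, such as $\Delta Y$, the symbol $|\cdot|$ denotes the Euclidean norm over all dates. Let $Y^*=\max_t|Y_t|$.

*Step 1: The strategy.* Define

$$
T=K\wedge\min\{t:|Y_t|>3\},\qquad\tau=\min\{t\ge0:|F_t|>1\},
$$

with $\min\emptyset=\infty$. Put $a_t=-(n/\ell)\xi_t$. Let $p_t=F_t$ for $t<\tau$ and $p_t=F_\tau/|F_\tau|$ for $t\ge\tau$, so that $|p_t|\le1$.

At dates $t<T$, hold the position $a_{t\wedge(\tau-1)}-200p_t$. Liquidate at $T$. The gain is $G^\circ=G_1+200G_2$, where

$$
G_1=\sum_{t=1}^T\langle a_{(t-1)\wedge(\tau-1)},\Delta X_t^\circ\rangle,\qquad G_2=-\sum_{t=1}^T\langle p_{t-1},\Delta X_t^\circ\rangle .
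$$

*Step 2: The second leg.* Let

$$
q^2=\sum_{1\le t\le T,\ t<\tau}|\Delta F_t|^2,\qquad R=\sum_{t=1}^T\langle p_{t-1},\Delta Y_t\rangle .
$$

We claim that, on every path,

$$
G_2+R=-\sum_{t=1}^T\langle p_{t-1},\Delta F_t\rangle\ \ge\ \tfrac12q^2+\tfrac121_{\{\tau\le T\}}-|F_T|. \tag{10}
$$

If $\tau>T$, the middle expression equals $\frac12(q^2+|F_0|^2-|F_T|^2)$, and $|F_T|\le1$. If $\tau=0$, it is at least $|F_0|-|F_T|\ge1-|F_T|$, and $q=0$.

If $1\le\tau\le T$, put $z=|F_{\tau-1}|\le1$. The terms with $t<\tau$, $t=\tau$ and $t>\tau$ contribute at least

$$
\tfrac12(q^2-z^2),\qquad z^2-z|F_\tau|,\qquad|F_\tau|-|F_T|,
$$

respectively. Since $\frac12z^2+(1-z)|F_\tau|\ge\frac12z^2+1-z\ge\frac12$, the claim follows.

*Step 3: The first leg.* Let $\Gamma=\sum_{t=1}^K\langle a_{t-1},\Delta Y_t\rangle$. We define an array $W=(W_1,\dots,W_K)$ that depends only on the data.

In Case I, where $Y^*\le3$ and $\tau>K$, set $W_t=\Delta F_t$. Then $T=K$ and

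$$
G_1=\Gamma+\sum_t\langle a_{t-1},W_t\rangle,\qquad|W|=q .
$$

In Case II, the complement, set $W_t=\Delta X_t^\circ$ for $t\le T$ with $t<\tau$. If $1\le\tau\le T$, set $W_\tau=X_T^\circ-X_{\tau-1}^\circ$. All other entries are zero. Then

$$
G_1=\sum_t\langle a_{t-1},W_t\rangle,\qquad|W|\le q+|\Delta Y|+1+2Y^*+|F_T| .
$$

Given the data, the array $\xi$ has density proportional to

$$
\exp\Big(-\frac{n^2}{2\ell}|\xi|^2-\frac n2|\Delta(Y-\xi)|^2\Big).
$$

It is therefore Gaussian, with covariance $\Sigma\le\ell n^{-2}I$ and mean $\mu=n\Sigma\Delta^\top\Delta Y$. As $\Delta$ has operator norm at most $2$, we get $|\mu|\le2(\ell/n)|\Delta Y|$. Consequently,

$$
\sum_t\langle a_{t-1},W_t\rangle\ge-b|W|,\qquad b=2|\Delta Y|+|\chi|/\sqrt\ell, \tag{11}
$$

where, given the data, $\chi$ is centered Gaussian with variance at most one.

*Step 4: Combining the legs.* We have $100q^2-bq\ge-b^2/400$. In Case II, $Y^*\le3$ implies $\tau\le T$. Set $\delta=10^{-4}$ and $\Phi=(|F_T|-\delta)_+$. In both cases, (10) and (11) give

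$$
G^\circ\ge U-(b+200)\Phi, \tag{12}
$$

where

$$
U=\min\Big\{\Gamma,\ 100\cdot1_{\{Y^*\le3\}}-b\big(|\Delta Y|+1+2Y^*\big)\Big\}-\frac{b^2}{400}-200|R|-(b+200)\delta .
$$

*Step 5: Concentration.* Let $\Xi=\sum_{t=0}^K|\xi_t|$ and $\theta^*=\max_t|\theta_t|$. We have $\mathbb E|\Delta\theta|\le\sqrt2$, $\mathbb E|\theta_K|\le\sqrt2$ and $\mathbb E\,\Xi\le2\sqrt{\ell/d}\le2/\sqrt A$. As functions of standard Gaussian vectors, these three variables have squared Lipschitz constants at most $1/n$, $2/d$ and $2/n$. For large $A$, Gaussian concentration and Lévy's maximal inequality give

$$
\mathbb P(|\Delta\theta|>3/2)+\mathbb P(\Xi>\delta)\lesssim e^{-cn},\qquad\mathbb P(\theta^*>2)\lesssim e^{-cd}. \tag{13}
$$

Next, $|R|\le|\sum_{t=1}^T\langle p_{t-1},\Delta\theta_t\rangle|+2\Xi$. The sum is a martingale with conditionally Gaussian increments and total conditional variance at most $K/n=1/d$. Hence $\mathbb P(|R|>3\delta)\lesssim e^{-cd}$.

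Finally, write $\xi_t=(\sqrt\ell/n)z_t$ and $\Delta\theta_t=z_t'/\sqrt n$, with standard Gaussian $z_t,z_t'$. Then

$$
\Gamma=\frac1n\sum_{t=1}^K\langle z_{t-1},z_{t-1}-z_t\rangle-\frac1{\sqrt{\ell n}}\sum_{t=1}^K\langle z_{t-1},z_t'\rangle .
$$

The first term is a Gaussian quadratic form with mean $1$, dimension at most $2n$, and operator norm at most $2/n$. By the Hanson–Wright inequality, it is below $9/10$ with probability $\lesssim e^{-cn}$. Given the $z_t$, the second term is centered Gaussian. Its variance is at most $2/\ell$ outside an event of probability $e^{-cn}$. Hence $\mathbb P(\Gamma<4/5)\lesssim e^{-c\ell}$. Also $\mathbb P(|\chi|>\sqrt\ell)\le2e^{-\ell/2}$.

Outside all these events, $|\Delta Y|\le2$, $Y^*\le3$ and $b\le5$, so that

$$
U\ge\tfrac45-\tfrac1{16}-805\delta>\tfrac12 .
$$

The same representations show that $\Gamma,\chi,|\Delta Y|,Y^*$ and $R$ have moments of each fixed order bounded by absolute constants. Thus $\|U\|_{L^4}\lesssim1$, and Hölder's inequality yields

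$$
\|(\tfrac12-U)_+\|_{L^2}\lesssim e^{-c\ell}. \tag{14}
$$

*Step 6: The actual market.* In model (9) the investor knows $v$, but does not observe the signs or the errors. She estimates them recursively. Let $\hat s_t=\operatorname{sign}\langle v_t,y_t-\hat\vartheta_{t-1}\rangle$, let $\hat\vartheta$ follow (9) with $\hat s$ in place of $s$, and let $\hat\xi_t=y_t-\hat\vartheta_t$. She runs the strategy of Step 1 with $(y,\hat\xi,X)$ in place of $(Y,\xi,X^\circ)$. Call its gain $G$.

Consider the event

$$
\Omega_0=\big\{|\Delta\theta|\le3/2,\ \ \Xi\le\delta,\ \ |\langle v_t,\xi_t\rangle|<|v_t|^2\text{ for all }t\big\}.
$$

On $\Omega_0$ and for $t\le T$, we have $|v_t|\le2$ and $|\theta_{t-1}|\le3+\delta$. By induction, $\vartheta_t=\hat\vartheta_t=\theta_t$ for all $t\le T$. Hence $G=G^\circ$ on $\Omega_0$.

The Gaussian tail bound, averaged over $v_t$, gives

$$
\mathbb P\big(|\langle v_t,\xi_t\rangle|\ge|v_t|^2\big)\le2\,\mathbb E\,e^{-n^2|v_t|^2/(2\ell)}=2(1+n/\ell)^{-d/2}\le2(AK)^{-d/2}.
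$$

With (13), this shows $\mathbb P(\Omega_0^c)\lesssim(2K)^{-cd}$.

Since $|\vartheta_t|,|\hat\vartheta_t|\le6$, we have $|\hat\xi_t|\le\Xi+12$. The positions are thus square-integrable, and $\|G\|_{L^4}\lesssim K\cdot n\cdot d^3=K^2d^4$. For large $A$, it follows that

$$
\|(\tfrac12-G)_+1_{\Omega_0^c}\|_{L^2}\lesssim K^2d^4(2K)^{-cd}\lesssim e^{-cd}. \tag{15}
$$

It remains to bound the last term of (12). As $\Phi$ and $|\Delta Y|$ depend only on the data,

$$
\|(b+200)\Phi\|_{L^2}\le\|(2|\Delta Y|+201)\Phi\|_{L^2}.
$$

On $\Omega_0\cap\{\theta^*\le2\}$, we have $T=K$ and $|\Delta Y|\le2$. The two markets coincide there, so $\Phi\le|X_K-\vartheta_K|$. The complement has probability $\lesssim e^{-cd}$, and $\Phi\le d^3+Y^*$ always holds. Hence

$$
\|(b+200)\Phi\|_{L^2}\lesssim\beta+d^3e^{-cd}\lesssim\beta+e^{-c\ell}. \tag{16}
$$

Combining (12) and (14)–(16) gives $\|(\frac12-G)_+\|_{L^2}\lesssim\beta+e^{-c\ell}$. This norm includes the average over $v$, so the bound holds for some fixed $v$. Doubling all positions completes the proof. □

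### A.4 Proof of Theorem 3

*Step 1: Parameters.* Fix $\gamma>0$ so small that $\bar g(x)=1-\gamma x$ satisfies $\|\bar g-1\|_{\mathcal H}\le L/2$ and $2\gamma\le1-a$. Since $\|f'\|_\infty\lesssim\|f\|_{\mathcal H}$, there is $\gamma'>0$ such that $\bar g+f$ is strictly decreasing and lies in $\mathcal G$ whenever $\|f\|_{\mathcal H}\le\gamma'$.

We choose a small constant $c_1$ and then a large constant $A_1$. Set

$$
\ell=A_1\log(2S),\qquad K'=K\wedge\Big\lfloor\frac{c_1\sqrt{M\ell}}{(2A\ell)^3}\Big\rfloor,\qquad d=\Big\lfloor\Big(\frac{c_1\sqrt{M\ell}}{K'}\Big)^{1/3}\Big\rfloor,\qquad w=\frac{\sigma K'd}{\sqrt{M\ell}} .
$$

For $S\le M$ and $M\ge M_0$, we have $K'\ge1$ and $A\ell\le d\le M^{1/5}$. Moreover,

$$
\sigma c_1/8\le wd^2\le\sigma c_1. \tag{17}
$$

If $K'=K$, then $w\gtrsim(K^2/(M\ell))^{1/3}$. If $K'<K$, then $d\lesssim\ell$ and $w\gtrsim\ell^{-2}$. In both cases,

$$
w\gtrsim\rho/\log^2(2S). \tag{18}
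$$

*Step 2: The models.* By (6), $V_d$ has a basis $\phi_1,\dots,\phi_d$ that is orthonormal for $|\cdot|_M$. The map $Jz=\sum_jz_j\phi_j$ satisfies $\|Jz\|\asymp|z|$.

Let the true curve equal $\bar g$ before the last $K'+1$ dates. Relabel these last dates as $0,\dots,K'$, and on them set

$$
g_t=\bar g+wJ\vartheta_t,
$$

with $\vartheta$ as in (9). Since $|\vartheta_t|\le6$, (5) and (17) give $\|wJ\vartheta_t\|_{\mathcal H}\le\gamma'$ for small $c_1$. For every $v$, this is a martingale model with strictly decreasing curves, driven by the signs $s_t$.

*Step 3: Reduction to Lemma 1.* Define $y_t\in\mathbb R^d$ by

$$
y_{t,j}=\frac{\langle C\phi_j,P_t-C\bar g\rangle}{wM}.
$$

Then $y_t=\vartheta_t+\xi_t$, where the coordinates of $\xi_t$ are independent Gaussian with variance $\sigma^2/(w^2M)=\ell/(K'd)^2$.

Let $\omega$ collect the earlier quotes, the random inputs of the rule, and the components of the $\epsilon_t$ orthogonal to $CV_d$. It is independent of $(s,\xi)$, its law does not depend on $v$, and $P_t$ is a function of $(y_t,\omega)$. Put

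$$
X_t=w^{-1}J^{-1}\Pi_d(\hat g_t-\bar g).
$$

Up to additive constants, the coordinates of $X_t$ are the published prices of $d$ fixed portfolios of zero-coupon bonds. By (17), $|X_t|\lesssim d^2$. Hence $|X_t|\le d^3$ if $A_1$ is large. Also $|X_{K'}-\vartheta_{K'}|\lesssim\|\hat g_{K'}-g_{K'}\|/w$.

*Step 4: Conclusion.* Let $\varepsilon$ be the worst-case root-mean-squared error of the rule on the last date. Lemma 1 gives a model and a strategy with

$$
\|(1-G)_+\|_{L^2}\lesssim\varepsilon/w+e^{-c\ell}.
$$

For large $A_1$, the second term contributes at most $1/(4S)$. By (18), so does the first if the constant in the theorem is small. Hence $\mathbb E[(1-G)_+^2]\le1/(4S^2)<1/(1+S^2)$, which is (4).

Let $\mathbb Q\in\mathcal Q$ have a square-integrable density $Z$. The positions are square-integrable and $X$ is bounded, so $\mathbb E_{\mathbb Q}G=0$. Therefore

$$
1\le\mathbb E[Z(1-G)_+]\le\|Z\|_{L^2}/(2S),
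$$

and $\mathrm{SR}^2\ge4S^2-1>S^2$.

Finally, $G'=\min\{G,1\}$ satisfies $\mathbb E(1-G')^2<1/(1+S^2)$, so it has a positive mean. Since $\min_k\mathbb E(1-kG')^2=\operatorname{Var}(G')/\mathbb E[G'^2]$, its Sharpe ratio exceeds $S$. □

### A.5 Proof of Theorem 1 and Corollary 1

The upper bounds follow from Theorem 2.

We next show $\mathcal R(\infty)\gtrsim M^{-2/5}$ by the standard hypercube argument. Let $d=\lfloor c_2M^{1/5}\rfloor$, and take $\bar g$ and the $\phi_j$ as in Appendix A.4. With independent fair signs $s_j$, set

$$
g_t=\bar g\quad(t<K),\qquad g_K=\bar g+\frac{\sigma}{\sqrt M}\sum_{j=1}^ds_j\phi_j .
$$

The perturbation has $\mathcal H$-norm $\lesssim d^{5/2}/\sqrt M\le c_2^{5/2}$. For small $c_2$, this is a martingale model. The quotes reveal each $s_j$ only through $s_j$ plus an independent standard Gaussian variable. The Bayes risk for each sign is thus a positive absolute constant. By (6), every rule has $\mathbb E\|\hat g_K-g_K\|^2\gtrsim d/M\asymp M^{-4/5}$.

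For $S\le M$, Theorem 3 gives $\mathcal R(S)\gtrsim\rho/(S\log^2(2S))$. For $S>M$, this quantity is dominated by $M^{-2/5}$. Since $\mathcal R(S)\ge\mathcal R(\infty)$, Theorem 1 follows.

Part (i) of Corollary 1 holds because $\rho\ge M^{-1/3}\ge M^{-2/5}$.

For part (ii), note that $M^{2/5}\rho=\min\{M^{2/5},K^{2/3}M^{1/15}\}$. Let $S=\max\{1,\sup\mathrm{SR}\}$. If $S>M$, the bound is immediate for large $M$. Otherwise Theorem 1 gives $S\gtrsim M^{2/5}\rho/(B\log^2M)$. This bound exceeds $1$ for large $M$, so $S=\sup\mathrm{SR}$. The last assertion is Theorem 2 with $S=M^{2/5}\rho$. □

### A.6 Proof of Proposition 1

The estimate is a fixed curve plus $\mathcal A\epsilon_t$. The first-order condition shows that $\mathcal Ay=0$ exactly when $y$ is orthogonal to the range of $C$. Hence $\mathcal A$ has rank $k=\operatorname{rank}(C)$ for every $\lambda>0$.

There are thus $k$ portfolios of zero-coupon bonds whose estimated prices equal constants plus the coordinates of independent vectors $z_t\sim\mathcal N(0,I_k)$. Holding $-z_t$ at date $t$ yields

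$$
G=\sum_{t=1}^K|z_{t-1}|^2-\sum_{t=1}^K\langle z_{t-1},z_t\rangle .
$$

All $2K$ summands are uncorrelated. Hence $\mathbb EG=Kk$ and $\operatorname{Var}G=3Kk$, and the Sharpe ratio is $\sqrt{Kk/3}$. □
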